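# Reading a text from its n-gram embedding without a dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

The simple $n$-gram embedding of a text adds up the tensor products of $n$ consecutive $d$-dimensional word vectors. Sparse recovery extracts $n$-gram counts from it, provided the table of word vectors is at hand. We ask whether the table is needed.

Given the first $n-1$ vectors of a generic text, we show that the embedding determines the next $k$ vectors, in order, whenever $k<d^{n-1}$. For $k>d^{n-1}$ it does not. The threshold has no exceptions in $n$ or $d$, and it is about $n$ times the limit for unique tensor decomposition.

For Gaussian word vectors we give a noise-tolerant polynomial-time decoder that reads $d^{n-1}/\mathrm{polylog}(d)$ distinct words, and that also allows limited repetition. Known polynomial-time decompositions of random tensors stop near $d^{n/2}$ terms. When the word vectors have a constant coordinate, the usual concatenated embedding can be decoded with no side information.

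For unigrams plus bigrams, an arbitrary sentence of two or more linearly independent vectors is determined exactly when its length is even.

## 1 Introduction

Decoding a distributed representation normally takes a dictionary. Plate (1995)[14] retrieves a noisy vector and cleans it up by comparison with the stored items. The sparse recovery view of sentence embeddings (Anonymous 2017)[3], also developed in (Arora et al. 2018)[4], treats an embedding as a linear measurement of the Bag-of-n-Grams (BonG) vector. There the dictionary is the sensing matrix. It must be known, and for $k$ words from a vocabulary of size $V$ the guarantees ask for dimension at least about $k\log(V/k)$.

The tensor embedding of [3] has a feature that this view leaves unused. Its terms overlap: each word vector takes part in $n$ consecutive terms, once in every slot. Does the embedding therefore carry its own dictionary? That is, can a reader who has never seen the word vectors recover them, in the right order, and for how long a text?

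The embedding has $d^n$ entries and $k$ unknown words have $kd$ coordinates, so $k\le d^{n-1}$ is necessary. We prove (Section 4) that this count is the only generic obstruction once the first $n-1$ vectors are known. In practice these could be fixed start symbols. We then give an efficient decoder that comes within a polylogarithmic factor of the count. For trigrams it reads almost $d^2$ words, where the guarantees we know for efficient exact tensor decomposition stop near $d^{3/2}$, even from a warm start.

Finally we consider the unigram-plus-bigram embedding tested in [3]. Here no randomness, incoherence or start symbols are needed, so the result covers pretrained vectors.

## 2 The embeddings

Put $r=n-1$. A text is a word sequence $w_{1-r},\dots,w_0,w_1,\dots,w_k$, and $v_i\in\mathbb R^d$ is the vector of $w_i$. We call the first $r$ words the *opening*. The *context* at position $i$ and the *simple $n$-gram embedding* are

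$$c_i=v_{i-r}\otimes\cdots\otimes v_{i-1},\qquad T=\sum_{i=1}^k c_i\otimes v_i .$$

The task is to find $v_1,\dots,v_k$ from $T$, $k$ and the opening vectors. Some side information is unavoidable, since multiplying each $v_i$ by $t_{i\bmod n}$, with $t_0\cdots t_r=1$, leaves $T$ unchanged. *Generic* means outside a proper algebraic subset, hence with probability one for independent Gaussian vectors.

**Theorem 2.1** (Exact capacity)**.** *Let $n,d\ge2$ and let $(v_{1-r},\dots,v_k)$ be generic. Consider all real sequences with the same length, opening and embedding.*

1. *If $k<d^{n-1}$, there is exactly one.*
2. *If $k=d^{n-1}$, there are finitely many.*
3. *If $k>d^{n-1}$, they contain a manifold of dimension $kd-d^n$.*

For the algorithm we allow repeated words. Call a text *$f$-separated* if no word occurs more than $f$ times and any two of the $k$ phrases $(w_{i-r},\dots,w_{i-1})$ differ in at least two slots. For $n\ge3$, a text of distinct words is $1$-separated. For $n=3$ this is essentially the only case, and the condition weakens as $n$ grows.

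**Theorem 2.2** (Efficient decoding near capacity)**.** *Fix $n\ge3$. There are a constant $C$ and a randomized algorithm with the following property for all large $k$. Give the distinct words of an $f$-separated text independent $\mathcal N(0,I/d)$ vectors, where*

$$d\ge (f\log k)^C\,k^{1/(n-1)}. \tag{1}$$

*The algorithm receives $k$, the opening vectors, a number $0<\eta\le d^{-C}$, and a tensor $\tilde T$ with $\|\tilde T-T\|_F\le\eta$. The perturbation may depend on the word vectors. In $\mathrm{poly}(d,\log(1/\eta))$ real arithmetic operations, and with probability at least $1-1/k$, it outputs $\hat v_1,\dots,\hat v_k$ with $\max_i\|\hat v_i-v_i\|\le d^C\eta$.*

For distinct words, Theorem 2.1 shows that (1) is optimal up to the logarithmic factor, whatever the running time.

The sentence embedding of [3] concatenates several orders. With one constant coordinate, this supplies the opening.

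**Corollary 2.3** (No side information)**.** *Replace each word vector $v$ by $(1,v)$, and suppose we are given the exact embeddings of orders $n-1$ and $n$. Then Theorems 2.1(1) and 2.2 hold without $k$ or the opening being given.*

*Proof.* Write $\bar c_i$ for the extended contexts. The embedding of order $n-1$ is $\sum_{i=1}^{k+1}\bar c_i$. Fixing the first index of the order-$n$ embedding at the constant coordinate gives $\sum_{i=2}^{k+1}\bar c_i$. The difference is $\bar c_1$, whose entries with a single nonconstant index list the opening vectors. The order-$n$ embedding contains $T$, and its all-constant entry is $k$. □

## 3 Related Work

A sum of $k$ unrelated rank-one tensors has $k(n(d-1)+1)$ parameters. So it cannot be generically unique beyond $k=d^n/(n(d-1)+1)\approx d^{n-1}/n$. Below that bound, uniqueness is studied by comparing tangent spaces (Chiantini and Ottaviani 2012)[7]. Massarenti and Mella (2024)[12] deduce uniqueness for $k$ terms from a rank condition for $k+1$, under a nondegeneracy assumption. We borrow this outlook, along with monomial degenerations in the style of (Draisma 2008)[8]. Those theorems concern independent summands and do not apply to overlapping ones.

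The closest problem about ordered sequences is the recovery of a piecewise linear path from a signature tensor. Pfeffer, Seigal and Sturmfels (2019)[13] prove identifiability from order three for at most $d$ steps, and Schmitz (2025)[15] gives an efficient algorithm. For that different tensor, identifiability up to the parameter count was conjectured in (Améndola et al. 2019)[1].

Polynomial-time algorithms decompose random order-$n$ tensors with up to about $d^{n/2}$ terms. For $n=3$, see (Ma et al. 2016)[11] and the matching low-degree lower bound of Wein (2023)[18]. Recent work [16] approaches $d^{n-1}$ terms at the price of nearly exponential time. From a warm start, Anandkumar et al. (2014)[2] obtain exact convergence for $o(d^{3/2})$ terms at order three, and approximate convergence for $o(d^{n/2})$ terms at order $n$. Theorem 2.2 does not decompose unstructured tensors, because it uses the overlaps to find a warm start. Its refinement stage must then work far beyond the range of [2].

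Our first pass is the recall step of a sequence memory. Chaudhry et al. (2023)[5] store on the order of $d^{n-1}/\log d$ sign vectors in an order-$n$ tensor. They remove interference by rounding to $\pm1$, which is unavailable for unknown real vectors. Our later passes adapt the use of fresh samples in alternating minimization (Jain et al. 2013)[10]. The fresh samples here are unused coordinates of the word vectors.

**Matrix inequalities recap.** We write $\|Y\|$ for the operator norm, $\|Y\|_{\rm row}$ for the largest Euclidean norm of a row, and $\circ$ or $\bigodot$ for entrywise products. Let $D_x$ be the diagonal matrix with diagonal $x$. The identity $x^T((PQ^T)\circ Y)y=\operatorname{tr}(P^TD_xYD_yQ)$ gives Schur's bound

$$\|(PQ^T)\circ Y\|\le\|P\|_{\rm row}\|Q\|_{\rm row}\|Y\|. \tag{2}$$

If $G$ has $b$ rows and independent $\mathcal N(0,1/b)$ entries and $B$ is fixed, Chevet's inequality and Gaussian concentration [17] give, with probability at least $1-e^{-b}$,

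$$\|GB\|\le3\|B\|+\|B\|_F/\sqrt b. \tag{3}$$

The next lemma is Theorem A.1 of (Chen et al. 2012)[6], after symmetrization and Hermitian dilation.

**Lemma 3.1** (Matrix moments)**.** *Let $X_1,\dots,X_b$ be independent random $k\times k$ matrices, $k\ge2$, and let $\Sigma^2$ be the larger of $\|\sum_t\mathbb EX_tX_t^T\|$ and $\|\sum_t\mathbb EX_t^TX_t\|$. For $s\ge2\log(2k)$,*

$$\Big(\mathbb E\big\|\textstyle\sum_t(X_t-\mathbb EX_t)\big\|^s\Big)^{1/s}=\mathcal O\Big(\sqrt s\,\Sigma+s\big(\mathbb E\max_t\|X_t\|^s\big)^{1/s}\Big).$$

## 4 Provable decoding without a dictionary

### 4.1 Connecting n-gram embeddings and de Bruijn sequences

Let $J(v)$ be the $d^n\times kd$ Jacobian of $T$ with respect to $v_1,\dots,v_k$.

**Lemma 4.1** (Rank)**.** *If $k\le d^r$, then $J(v)$ is generically injective. If $k<d^r$, then generically its image contains no tensor $e_1\otimes v_{2-r}\otimes\cdots\otimes v_0\otimes y$ with $y\ne0$. (For $r=1$ read $e_1\otimes y$.)*

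*Proof.* When $k<d^r$, append to $J(v)$ the $d$ columns $e_1\otimes v_{2-r}\otimes\cdots\otimes v_0\otimes e_j$. Minors are polynomials in $v$, so it suffices to find one $v$ at which the matrix has full column rank.

Take a de Bruijn sequence, that is, a cyclic string over $\{1,\dots,d\}$ containing every string of length $r$ exactly once (Good 1946)[9]. If $k=d^r$, read consecutive letters $a_{1-r},\dots,a_k$ from any starting point. If $k<d^r$, first delete one letter from the run $1^r$, which removes that string and keeps all the others. Then start reading at the letter preceding the run, so that $a_{2-r}=\dots=a_0=1$. In both cases the $k$ strings $(a_{i-r},\dots,a_{i-1})$ are distinct. In the second case none of them is $1^r$.

Set $v_i=t^ie_{a_i}$. The $j$th term of $T$ has weight $t^{nj-\binom n2}$, and $v_i$ appears only in terms $j\ge i$. So the derivative with respect to $v_i$ in direction $y$ is a power of $t$ times

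$$e_{a_{i-r}}\otimes\cdots\otimes e_{a_{i-1}}\otimes y+\mathcal O(t^n).$$

The appended columns are nonzero multiples of $e_1^{\otimes r}\otimes e_j$. After rescaling, the columns tend to distinct standard basis tensors as $t\to0$. They are therefore independent for small $t\neq0$. □

### 4.2 Proving Theorem 2.1

*Proof.* Let $\Phi(v)=(v_{1-r},\dots,v_0,T)$, viewed as a polynomial map over $\mathbb C$. For $k\le d^r$, Lemma 4.1 shows that $D\Phi$ is generically injective. The Zariski closure $X$ of the image is then irreducible of dimension $(k+r)d$.

Suppose $k<d^r$. For generic $v$ the point $\Phi(v)$ is smooth on $X$, and the tangent space there is $\operatorname{im}D\Phi(v)$. Let $v'$ be any sequence with $\Phi(v')=\Phi(v)$. Since $\Phi$ maps into $X$, the chain rule gives

$$\operatorname{im}D\Phi(v')\subseteq\operatorname{im}D\Phi(v).$$

Differentiate with respect to the first opening vector in direction $e_1$, once at $v'$ and once at $v$. This vector appears only in the first term of $T$, so the difference of the two derivatives is

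$$\big(0,\dots,0,\ e_1\otimes v_{2-r}\otimes\cdots\otimes v_0\otimes(v_1'-v_1)\big).$$

It lies in $\operatorname{im}D\Phi(v)$ and its opening components vanish, so its last component lies in $\operatorname{im}J(v)$. By Lemma 4.1, $v_1'=v_1$.

Now subtract the first term of $T$ and drop $v_{1-r}$. The shortened sequences have the same opening and embedding, with $k-1$ unknown vectors. Induction gives $v'=v$.

If $k=d^r$, then $\Phi$ is a dominant map between spaces of equal dimension, so its generic fiber is finite. If $k>d^r$, then $J$ has locally constant rank at most $d^n$ near a generic $v$, and the constant rank theorem gives the manifold. □

### 4.3 The decoder

Fix $n\ge3$. Implied constants depend only on $n$, and $o(1)$ refers to $k\to\infty$. An event is *likely* if it fails with probability $k^{-\omega(1)}$, uniformly in the deterministic data. We freely intersect $k^{\mathcal O(1)}$ likely events.

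The decoder takes for $f$ the largest integer at most $2k$ satisfying (1). Put

$$\lambda=f\log k,\qquad \epsilon=\lambda^{-2},\qquad b=\lceil\lambda^{C_1}k^{1/r}\rceil,\qquad \kappa=1+k/b^{r-1}.$$

Then $f^{3/2}\epsilon=o(1)$ and $\kappa/b\le2\lambda^{-C_1}$. The constant $C_1$ is chosen large enough for Lemmas 4.2 and 4.3, whose exponents do not depend on it. We rescale the word vectors to have $\mathcal N(0,1/b)$ entries. This multiplies $\eta$ by at most $d^{n/2}$, which $C$ will absorb.

Let $U$ be the $d\times m$ matrix of the vectors of the $m\le2k$ distinct words. For $0\le l\le r$, let $S_l$ be the $k\times m$ matrix with $i$th row $e_{w_{i-l}}^T$, so that $\|S_l\|\le\sqrt f$.

A *block* is a set of $b$ coordinates. All blocks are disjoint, so the corresponding $b\times m$ submatrices $G$ of $U$ are independent. It is likely that each block we use satisfies

$$\|G\|\le k,\qquad \max_{a,a'}|(G^TG-I)_{aa'}|\le(\log k)/\sqrt b. \tag{4}$$

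A *key* is a tensor $\phi\in(\mathbb R^d)^{\otimes r}$. Applying a tensor to a key means contracting its first $r$ slots, so $T(\phi)=\sum_j\langle\phi,c_j\rangle v_j$.

**The reading pass.** This uses blocks numbered $0,\dots,n$. For $i\le0$, let $y_i=v_i$, and let $x_i$ be $v_i$ with the entries outside block $i\bmod n$ set to zero. For $i=1,\dots,k$, let $y_i$ be the input tensor applied to $x_{i-r}\otimes\cdots\otimes x_{i-1}$. Let $x_i$ be the restriction of $y_i$ to block $i\bmod n$, scaled to unit length.

Declare $w_i=w_j$ when the restrictions of $y_i$ and $y_j$ to block $n$ have cosine above $1/2$. For each word $a$, let $i(a)$ be its first position, and take $\hat u_a=y_{i(a)}$ as its estimate. The estimates of opening words are exact and are never updated.

**Rounds.** A round uses a *group* of $r$ blocks. Let $\hat K$ be the matrix whose $i$th column is $\hat u_{w_{i-r}}\otimes\cdots\otimes\hat u_{w_{i-1}}$, with the factor $\hat u_{w_{i-l}}$ restricted to the $l$th block. The keys $\phi_1,\dots,\phi_k$ are the columns of $\hat K$ in a *matching round*, and the columns of $\hat K(\hat K^T\hat K)^{-1}$ in a *least squares round*. The new estimate of $a$ is the input tensor applied to $\phi_{i(a)}$.

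**The algorithm.** The parameters $\sigma=d^{-\mathcal O(1)}$ and $L=\mathcal O(\log k)$ are fixed in Section 4.5.

1. Add independent $\mathcal N(0,\sigma^2)$ noise to the entries of $\tilde T$, and run the reading pass.
2. Run $L$ matching rounds, each on a new group.
3. Run $L$ least squares rounds, each on a new group.
4. Return to the original $\tilde T$. Run $\mathcal O(\log(1/\eta))$ least squares rounds, cycling through the groups of step 3.
5. Restore the scales of the vectors, as described in Section 4.5.

**Bookkeeping.** Whatever the key, $T(\phi)$ is a linear combination of true word vectors, with the same coefficients in every coordinate. We track these coefficients. Say the estimates have *error $(E,\nu)$* if $E$ is an $m\times m$ matrix with zero diagonal and, after rescaling each estimate by a nonzero number,

$$\hat u_a=U(I+E)^Te_a+\zeta_a,\qquad\|\zeta_a\|\le\nu. \tag{5}$$

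Rescaling estimates only rescales the keys and the next estimates, so the analysis may assume this normalization.

Suppose $T+Z$ is applied to keys $\phi_i$, and put $F_{ij}=\langle\phi_i,c_j\rangle$. The $i$th output is $U(FS_0)^Te_i+Z(\phi_i)$. Let row $a$ of $H$ be row $i(a)$ of $(F-I)S_0$, or zero for an opening word, and let $\Delta$ be the diagonal part of $H$. The new error matrix is

$$N(F)=(I+\Delta)^{-1}(H-\Delta).$$

If $\|F-I\|_{\rm row}\le1/(2\sqrt f)$, then $\|\Delta\|\le1/2$, and so

$$\|N(F)\|_{\rm row}\le2\sqrt f\,\|F-I\|_{\rm row},\qquad\|N(F)\|\le4\sqrt f\,\|F-I\|. \tag{6}$$

For fixed $Z$, the error matrix depends only on the blocks used so far. It is therefore independent of every new group.

### 4.4 Analyzing the passes

Write $G_1,\dots,G_r$ for the matrices of $r$ distinct blocks, and $W_l=G_l^TG_l$.

**Lemma 4.2** (Products of Gram matrices)**.** *Let $P_l,Q_l$ be fixed $k\times m$ matrices with rows of norm at most $2$. Suppose $\|P_l\|\le p$ and $\|Q_l\|\le q$ for all $l$, where $p,q\ge1$. It is likely that*

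$$\Big\|\bigodot_{l=1}^rP_lW_lQ_l^T-\bigodot_{l=1}^rP_lQ_l^T\Big\|\le\epsilon^2pq.$$

*Proof.* We first treat one factor and a fixed matrix $Y$, as in the masked covariance estimates of [6]. We have $(PWQ^T)\circ Y=\sum_{t=1}^bX_t$, where $X_t=b^{-1}D_{Pg_t}YD_{Qg_t}$ and the $g_t$ are independent standard Gaussian vectors. For a unit vector $x$, Gaussian fourth moments give

$$b^2\,\mathbb E\|X_t^Tx\|^2=\sum_j\mathbb E\,(Qg_t)_j^2\,\langle P^T(x\circ Ye_j),g_t\rangle^2\le12p^2\sum_j\|x\circ Ye_j\|^2\le12p^2\|Y\|_{\rm row}^2.$$

The bound for $X_tx$ is symmetric. For $s=\log^2k$, the $L^s$ norm of $\max_t\|Pg_t\|_\infty\|Qg_t\|_\infty$ is $\mathcal O(s)$. By Lemma 3.1 and Markov's inequality, it is likely that

$$\|(P(W-I)Q^T)\circ Y\|\le(\log k)^5\Big(\frac{p\|Y\|_{\rm row}+q\|Y^T\|_{\rm row}}{\sqrt b}+\frac{\|Y\|}b\Big). \tag{7}$$

It is also likely that every column of every $G_lP_l^T$ and $G_lQ_l^T$ has norm at most $3$.

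Let $\rho_j=\|\bigodot_{l\le j}P_lW_lP_l^T\|$. The empty product is the all-ones matrix, so $\rho_0=k$. Each of these products is a Gram matrix of vectors of norm $\mathcal O(1)$, so its rows have norm $\mathcal O(\sqrt{\rho_j})$. Conditioning on the earlier blocks and applying (2) and (7) gives $\rho_j\le(\log k)^6(p^2+\rho_{j-1}/b)$. Hence $\rho_{r-1}\le(\log k)^{\mathcal O(1)}p^2\kappa$.

The difference in the lemma telescopes into $\sum_j(P_j(W_j-I)Q_j^T)\circ Y_j$, where

$$Y_j=\bigodot_{l<j}P_lW_lQ_l^T\ \circ\ \bigodot_{l>j}P_lQ_l^T$$

is independent of $G_j$. Write $Y_j=B^TB'$. The $i$th column of $B$ is the tensor product of the vectors $G_lP_l^Te_i$ for $l<j$ and $P_l^Te_i$ for $l>j$. The matrix $B'$ is built likewise from the $Q_l$. All these columns have norm $\mathcal O(1)$, so

$$\|Y_j\|_{\rm row}=\mathcal O(\|B'\|),\qquad\|Y_j^T\|_{\rm row}=\mathcal O(\|B\|),\qquad\|Y_j\|\le\|B\|\|B'\|.$$

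If $j<r$, then $B^TB$ has the factor $P_rP_r^T$, and (2) gives $\|B\|^2=\mathcal O(p^2)$. If $j=r$, then $\|B\|^2=\rho_{r-1}$. The same reasoning bounds $B'$ in terms of $q$. By (7), the sum has norm at most $(\log k)^{\mathcal O(1)}pq(\sqrt{\kappa/b}+\kappa/b)$. This is at most $\epsilon^2pq$ for large $C_1$. □

Let $K$ be the matrix $\hat K$ formed from the true word vectors. The $k$ phrases are distinct, so $\bigodot_lS_lS_l^T=I$. Lemma 4.2 makes it likely that

$$\|K^TK-I\|\le f\epsilon^2=o(1). \tag{8}$$

**Lemma 4.3** (Reading)**.** *Run the reading pass on $T+Z$, where $Z$ is fixed and $\|Z\|_F\le\epsilon^2$. It is likely that equal words are identified correctly and that the estimates have error $(E,\nu)$ with $\|E\|_{\rm row}\le\epsilon$ and $\nu=\mathcal O(\|Z\|_F)$.*

*Proof.* Let $g_i$ be the restriction of $v_i$ to block $i\bmod n$. Fix $i\ge1$, and let $G_l$ be the matrix of block $(i-l)\bmod n$, for $0\le l\le r$. For $A\subseteq\{1,\dots,r\}$, define a multilinear map $\beta_A$ from tuples $(z_l)_{l\in A}$ of vectors in $\mathbb R^b$ to $\mathbb R^k$. Its $i$th coordinate is zero, and for $j\ne i$,

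$$\beta_A(z)_j=\prod_{l\in A}\langle z_l,G_le_{w_{j-l}}\rangle\prod_{l\notin A}\langle g_{i-l},G_le_{w_{j-l}}\rangle.$$

We bound these maps over all unit arguments, so it will not matter how the iterates depend on the blocks. By (4) and (8), every $\|\beta_A\|$ is $\mathcal O(1)$.

For $A=\{l\}$ we have $\beta_A(z)=DS_lG_l^Tz$, with $D$ diagonal and independent of $G_l$. By separation, phrases $i$ and $j\neq i$ differ in some slot other than $l$. So (4) gives $\|D\|=\mathcal O(\log k/\sqrt b)$. All but at most $rf$ phrases differ from phrase $i$ in every slot, so

$$\|D\|_F^2\le rf\|D\|^2+k\,(\log^2k/b)^{r-1}.$$

Applying (3) to $B=S_l^TD$ gives $\|\beta_{\{l\}}\|^2\le\lambda^{\mathcal O(1)}\kappa/b\le\epsilon^4$. Since $\beta_\emptyset=\beta_{\{1\}}(g_{i-1})$, also $\|\beta_\emptyset\|\le2\epsilon^2$.

The matrix $G_0$ is independent of all the $\beta_A$. For fixed $h$ and $t\ge1$, we have $\Pr(\|G_0h\|>t\|h\|)\le e^{-(t-1)^2b/2}$. The norm of a multilinear map is at most twice its maximum on a product of $1/(2r)$-nets, which has $e^{\mathcal O(b)}$ points. Taking $t$ a large constant, it is likely that $\|G_0S_0^T\beta_A\|=\mathcal O(\sqrt f\,\|\beta_A\|)$.

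Assume these bounds for every $i$. We show by induction that $\|x_i-g_i\|\le\epsilon$. Write $y_i=US_0^T\alpha+Z(\phi_i)$, where $\phi_i$ is the key used and $\alpha_j=\langle\phi_i,c_j\rangle$. By the induction hypothesis, $\alpha_i=1+o(1)$. The remainder is

$$\alpha^\perp=\alpha-\alpha_ie_i=\sum_A\beta_A\big((x_{i-l}-g_{i-l})_{l\in A}\big).$$

Each term is $\mathcal O(\epsilon^2)$: the map is small if $|A|\le1$, and two of its arguments are small otherwise. Likewise $\|G_0S_0^T\alpha^\perp\|=\mathcal O(\sqrt f\epsilon^2)=o(\epsilon)$. So $x_i$ is the normalization of a vector within $o(\epsilon)$ of $g_i$. Since $\|g_i\|=1+o(\epsilon)$, the induction closes.

Dividing each key by its $\alpha_i$ gives $\|F-I\|_{\rm row}=\mathcal O(\epsilon^2)$, and (6) gives the stated error. Block $n$ is independent of all the vectors $\alpha$. So it is likely that $y_i/\alpha_i$ is within $o(1)$ of $v_i$ on that block. By (4), the cosines are $1-o(1)$ for equal words and $o(1)$ otherwise. □

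For a given group and type of round, let $\Gamma(E)=N(F)$ be the new error matrix when $\nu=0$. Call $E$ *regular* if $\|E\|\le k$ and $\|F-I\|_{\rm row}\le1/(4\sqrt f)$, and, for a least squares round, also $\|\hat K^T\hat K-I\|\le1/2$. For a least squares round $\Gamma(0)=0$, and we write $\mathcal L$ for the derivative of $\Gamma$ at $0$.

**Lemma 4.4** (One round)**.** *For each fixed $E$ with zero diagonal, the following are likely.*

1. *In a matching round, if $\|E\|_{\rm row}\le\epsilon$, then $E$ is regular, $\|\Gamma(E)\|_{\rm row}\le\epsilon/2$, and $\|\Gamma(E)\|\le\|E\|/2+\epsilon/8$.*
2. *In a least squares round, if $\|E\|\le\epsilon$, then $E$ is regular and $\|\Gamma(E)\|\le\|E\|/2$.*
3. *$\|\mathcal LE\|\le\|E\|/4$.*

*Proof.* Put $M=I+E$. For $m\times m$ matrices $B_l$ write

$$[B_1,\dots,B_r]=\bigodot_lS_lB_lS_l^T.$$

The phrases are distinct, so this is a principal submatrix of $B_1\otimes\cdots\otimes B_r$. Its operator norm and row norm are at most the products of the corresponding norms of the $B_l$. Moreover,

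$$[I,\dots,B,\dots,I]=0\quad\text{whenever $B$ has zero diagonal,} \tag{9}$$

because no two phrases differ in exactly one slot.

*Part 1.* Here $F=\hat K^TK=\bigodot_lS_lMW_lS_l^T$, with mean $[M,\dots,M]$. By (9), the mean is $I$ plus terms containing at least two copies of $E$. Each such term has row norm at most $\epsilon^2$. Its operator norm is at most $\epsilon f\|E\|$: keep one factor $S_lES_l^T$ and remove the others using (2).

By Lemma 4.2, $F$ is within $f\epsilon^2(1+\|E\|)$ of its mean. Applying the lemma again with all but the $i$th row of each $P_l=S_lM$ set to zero, row $i$ of $F$ is within $2\sqrt f\epsilon^2$ of its mean. Thus $E$ is regular, and (6) gives

$$\|\Gamma(E)\|_{\rm row}=\mathcal O(f\epsilon^2),\qquad\|\Gamma(E)\|=\mathcal O\big(f^{3/2}\epsilon\,(\|E\|+\epsilon)\big).$$

The claims follow from $f^{3/2}\epsilon=o(1)$.

*Part 2.* The mean of $\hat K^T\hat K$ is $[MM^T,\dots,MM^T]=I+\mathcal O(\epsilon)$, and Lemma 4.2 bounds its fluctuation by $4f\epsilon^2$. So $\|\hat K^T\hat K-I\|=o(1)$. Next,

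$$F-I=-(\hat K^T\hat K)^{-1}\hat K^T(\hat K-K),\qquad \hat K^T(\hat K-K)=\sum_{A\ne\emptyset}\bigodot_lS_lMW_lQ_{l,A}^T,$$

where $Q_{l,A}=S_lE$ for $l\in A$ and $Q_{l,A}=S_l$ otherwise.

The mean of this sum is $[MM^T,\dots,MM^T]-[M,\dots,M]$. Its linear terms vanish by (9), so it is $\mathcal O(\|E\|^2)$. Applying Lemma 4.2 with $E/\|E\|$ in place of $E$ in the $Q_{l,A}$ bounds the fluctuation by $\mathcal O(f\epsilon^2\|E\|)$. Hence $\|F-I\|=\mathcal O(\epsilon\|E\|)$. Regularity follows, and (6) gives the contraction.

*Part 3.* The derivative of $F$ at $0$ in direction $E$ is $-(K^TK)^{-1}\sum_{|A|=1}\bigodot_lS_lW_lQ_{l,A}^T$. The sum has mean zero by (9). Lemma 4.2, (8) and (6) give $\|\mathcal LE\|=\mathcal O(f^{3/2}\epsilon^2\|E\|)$. □

Lemma 4.4 needs $E$ to be independent of the group. To reuse groups and absorb noise, we add a crude bound that is uniform in $E$.

**Lemma 4.5** (Perturbation)**.** *There is $R=k^{\mathcal O(1)}$, with $R\ge4k^2$, such that the following hold for every group satisfying (4) and (8).*

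1. *If $E$ is regular and $\nu\le1/R$, a round on any tensor $T+Z$ turns error $(E,\nu)$ into error $(E',R\|Z\|_F)$, where $\|E'-\Gamma(E)\|\le R\nu$.*
2. *In a least squares round, if $\|E\|,\nu\le1/R$, then $E$ is regular, $\|\Gamma(E)-\mathcal LE\|\le R\|E\|^2$, and $\|F-I\|\le R(\|E\|+\nu)$.*

*Proof.* The matrix $\hat K$ has $k^{\mathcal O(1)}$ nonzero entries. They are polynomials of degree $r$ in $k^{\mathcal O(1)}$ entries of $E$ and of the $\zeta_a$, with coefficients of size $k^{\mathcal O(1)}$. The only nonpolynomial operations in forming the keys, $F$ and $N(F)$ are the inversions of $\hat K^T\hat K$ and $I+\Delta$.

Within distance $k^{-\mathcal O(1)}$ of a point $(E,\zeta)=(E,0)$ with $E$ regular, these inverses have norm at most $4$. There the keys, $F$, $N(F)$ and their first two derivatives have size $k^{\mathcal O(1)}$. The new $\zeta_a$ is $Z(\phi_{i(a)})/(1+\Delta_{aa})$. This proves part 1.

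In a least squares round, $E=0$ is regular by (8), with $F=I$ and $\|\hat K^T\hat K-I\|=o(1)$. Taylor's theorem at this point gives part 2. □

### 4.5 Proving Theorem 2.2

*Proof.* Take $L=\lceil5\log_2R\rceil$ and $\sigma=R^{-7}d^{-n}$. The decoder uses $n+1+2rL$ blocks, which fit into $d$ coordinates when $C\ge C_1+2$. Since $k\le d^r$, a large $C$ also ensures $\eta\le\sigma/(2k)$.

**Steps 1–3.** Gaussian tensors with entry variance $\sigma^2$ and means $\tilde T$ and $T$ are within total variation distance $\eta/\sigma$. So, at a cost of $1/(2k)$ in probability, we may assume these steps run on $T+Z$, with $Z$ Gaussian and independent of $U$. It is likely that $\|Z\|_F\le R^{-7}\le\epsilon^2$. Condition on such a $Z$.

Lemma 4.3 gives $\|E\|_{\rm row}\le\epsilon$, and hence $\|E\|\le\sqrt m\,\epsilon$. Each following round has a new group, so Lemma 4.4 applies conditionally on the past. Lemma 4.5 keeps $\nu\le R^{-6}$ and shows that each new error matrix is within $R^{-5}\le\epsilon/8$ of $\Gamma(E)$.

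The matching rounds therefore preserve $\|E\|_{\rm row}\le\epsilon$ and satisfy $\|E'\|\le\|E\|/2+\epsilon/4$. They end with $\|E\|\le\epsilon$. The least squares rounds satisfy $\|E'\|\le\|E\|/2+R^{-5}$. They end with $\|E\|\le3R^{-5}\le R^{-4}$.

**Step 4.** Let $\mathcal L_t$ be the derivative map of the group used in round $t$ of this step. Any $L$ consecutive groups are independent. Apply Lemma 4.4(3) successively, starting from each off-diagonal matrix unit. There are at most $m^2\le R$ of these, so it is likely that

$$\|\mathcal L_t\cdots\mathcal L_{s+1}E\|\le R\,4^{-(t-s)}\|E\|$$

for *all* zero-diagonal $E$ and all $0\le t-s\le L$. By periodicity, only $\mathcal O(L^2)$ products are involved. Cutting a longer product into pieces of length $L$ and using $2^L\ge R$ gives

$$\|\mathcal L_t\cdots\mathcal L_{s+1}E\|\le R\,2^{-(t-s)}\|E\|\qquad\text{for all }t\ge s. \tag{10}$$

The rest of this step is deterministic. Let $(E_t,\nu_t)$ be the error after $t$ rounds, and write $E_t=\mathcal L_tE_{t-1}+\Theta_t$. Define

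$$\mu_0=R\|E_0\|,\qquad\mu_t=\mu_{t-1}/2+R\|\Theta_t\|.$$

Unrolling the recursion and using (10) gives $\|E_t\|\le\mu_t$.

Suppose $\mu_{t-1}\le R^{-3}$ and $\nu_{t-1}\le R^{-6}$, as holds for $t=1$. Lemma 4.5 gives $\|\Theta_t\|\le R(\mu_{t-1}^2+\nu_{t-1})$ and $\nu_t\le R\eta\le R^{-6}$. Hence

$$\mu_t\le\tfrac34\mu_{t-1}+R^2\nu_{t-1}\le R^{-3}.$$

So these inequalities hold for every $t$. After $\mathcal O(\log(1/\eta))$ rounds, $\|E_t\|\le5R^3\eta$.

**Step 5.** It is likely that all word vectors have norm between $1/2$ and $d$. Scale each estimate $\hat u_a$ to unit length. By (5) there are scalars $s_a$ with

$$\|s_a\hat u_a-Ue_a\|\le\gamma,\qquad\gamma=d^{\mathcal O(1)}\eta.$$

For opening words, $s_a$ is known exactly. Compute the least squares keys once more from these unit vectors. By Lemma 4.5(2), after enlarging $\gamma$ by a factor $d^{\mathcal O(1)}$,

$$\tilde T(\phi_i)=s_{w_{i-r}}\cdots s_{w_{i-1}}\,(v_i+\mathcal O(\gamma)).$$

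Thus $\tau_i=\langle\tilde T(\phi_i),\hat u_{w_i}\rangle$ equals $s_{w_{i-r}}\cdots s_{w_i}(1+\mathcal O(\gamma))$.

Set $\hat s_i=s_{w_i}$ for $i\le0$, and $\hat s_i=\tau_i/(\hat s_{i-r}\cdots\hat s_{i-1})$ for $i\ge1$. The numbers $\theta_i=\log(\hat s_i/s_{w_i})$ vanish on the opening, and any $n$ consecutive ones sum to $\mathcal O(\gamma)$. Subtracting adjacent sums gives $\theta_i-\theta_{i-n}=\mathcal O(\gamma)$, so $\theta_i=\mathcal O(k\gamma)$.

The output $\hat v_i=\hat s_i\hat u_{w_i}$ is therefore within $d^{\mathcal O(1)}\eta$ of $v_i$. Undoing the initial rescaling gives the stated accuracy for large $C$. The failure probability is at most $1/(2k)+k^{-\omega(1)}$, and each round costs $d^{\mathcal O(1)}$ operations. □

### 4.6 Using pretrained word embeddings

As noted in [3], near-synonyms prevent pretrained vectors from having the restricted isometry property. For the unigram-plus-bigram embedding, exact decoding asks only for linear independence within the sentence, and one condition on its length.

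**Theorem 4.6** (Even and odd sentences)**.** *Let $v_1,\dots,v_h\in\mathbb R^d$ be linearly independent, $h\ge2$. Put $u=\sum_iv_i$ and $B=\sum_{i<h}v_iv_{i+1}^T$. If $h$ is even, the sequence can be computed from $(u,B)$ alone by solving $h$ linear systems. If $h$ is odd, infinitely many linearly independent sequences have the same $(u,B)$.*

*Proof.* Note that $h=\operatorname{rank}B+1$, and set $v_0=v_{h+1}=0$. For $y\in\mathbb R^d$ put $y_j=\langle v_j,y\rangle$. Then

$$By=\sum_{j=1}^hy_jv_{j-1},\qquad B^Ty=\sum_{j=1}^hy_jv_{j+1},\qquad\langle u,y\rangle=\sum_{j=1}^hy_j.$$

For $0\le i\le h-2$, the system $By=v_i$, $\langle u,y\rangle=1$ holds exactly when $y_{i+1}=1$ and all other $y_j$ vanish. By independence it has a solution, and every solution satisfies $B^Ty=v_{i+2}$. Starting from $v_0=0$ we obtain $v_2,v_4,\dots$. Replacing $B$ by $B^T$ reverses the sentence and yields $v_{h-1},v_{h-3},\dots$. For even $h$ these are all the vectors.

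For odd $h$, replace $v_i$ by $v_i+t(v_{i+1}-v_{i-1})$ at every odd position. This preserves independence. The changes in $u$ and $B$ are

$$t\sum_{i\text{ odd}}(v_{i+1}-v_{i-1})\qquad\text{and}\qquad t\sum_{i\text{ odd}}(v_{i+1}v_{i+1}^T-v_{i-1}v_{i-1}^T),$$

and both telescope to zero. □

## 5 Conclusion

The simple $n$-gram embedding stores the word vectors themselves, together with their order. Given the opening, it does so generically for every length below the parameter count. For Gaussian vectors they can be read out efficiently and stably up to a polylogarithmic factor of that count. In these regimes, withholding the dictionary does not hide the sequence of vectors.

Two gaps remain. We do not know whether an efficient decoder can reach a constant fraction of $d^{n-1}$. Also, the separation condition and the dependence on $f$ make Theorem 2.2 weak for natural prose, where function words are frequent and short phrases recur. Finding the capacity for a given pattern of repetitions is left open.
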